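# Exponentially Many Valleys in Concave Sparsity Approximation for Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Successive concave sparsity approximation deforms the $\ell_1$ norm into the $\ell_0$ norm and tries to follow the minimizer along the way. The early stages of this deformation are expected to behave almost like a convex program. We show that, for Gaussian sensing matrices of proportional dimensions, they do not. Fix any stage at which the signal is not yet a near-minimizer. We prove that the feasible vectors whose cost is within $E$ of the minimum include $e^{cE}$ points at mutual distance of order $\sqrt m$, where $m$ is the signal length. This holds for every $E$ between a large constant and a small multiple of $m$, however close the penalty is to the $\ell_1$ norm. An upper bound $e^{CE}$ shows that the exponent has the right order. Beyond the Donoho–Tanner threshold, the result applies to every sufficiently large value of the smoothing parameter, whereas the $\ell_1$ program has a single valley.

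## I. Introduction

Compressed sensing recovers a sparse vector $\tilde x\in\mathbb R^m$ from $n<m$ linear measurements $b=A\tilde x$. Minimizing the $\ell_0$ norm subject to $Ax=b$ is intractable in general. Minimizing the $\ell_1$ norm is tractable, but it fails once the sparsity exceeds the Donoho–Tanner threshold [2].

Malek-Mohammadi *et al.* [1] join these two programs by the family

$$\min_x\ F_\sigma(x)=\sum_{i=1}^m f(|x_i|/\sigma)\quad\text{subject to}\quad Ax=b, \tag{1}$$

where $f$ is a bounded concave function such as $1-e^{-t}$. As $\sigma\to0$ the cost tends to the $\ell_0$ norm, and as $\sigma\to\infty$ a multiple of it tends to the $\ell_1$ norm. Their algorithm, successive concave sparsity approximation (SCSA), starts at the $\ell_1$ solution and updates it while $\sigma$ decreases.

The rationale is that (1) is nearly convex for large $\sigma$, so that there is a well-defined solution to follow. We ask whether this nearly convex phase exists. *Before the continuation has reached the signal, how many essentially different near-optimal solutions does (1) have?*

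### A. Contribution

Following [8], we call well-separated near-minimizers *valleys*. We show that the number of valleys within $E$ of the minimum is $e^{\Theta(E)}$ at every fixed $\sigma$ for which the signal is suboptimal by order $m$ (Theorems 1 and 2). Their separation is of order $\sqrt m$ and does not shrink with $E$. In particular, distant competitors appear already at a constant excess cost, although the minimum is of order $m$.

For comparison, the $\ell_1$ program has only one valley throughout the range $E=o(m)$ (Proposition 1). The convex end of the family is therefore singular. We also show that the inner loop of SCSA can stop at exponentially many distant near-optimal points, whatever its tolerance (Proposition 2).

### B. Connections to Previous Work

Rigorous analyses of weakly concave penalties mostly identify conditions under which nonconvexity is harmless. Loh and Wainwright [3] control all stationary points under restricted strong convexity. Vilucchio *et al.* [4] prove the replica-symmetric asymptotics of nonconvex estimators under the de Almeida–Thouless stability condition.

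The closest work on the opposite regime uses the nonrigorous replica method. For the SCAD and MCP penalties, Sakata and Obuchi [5] observed that the replica-symmetric solutions other than perfect recovery violate the stability condition; see also [6]. Franz and Parisi [7] predicted a similar onset of glassiness in the perceptron at the point where convexity is lost.

Multiple valleys were proved for spin glasses by Chatterjee [8], and the count was improved in [9]. Chen, Handschy and Lerman [10] obtained exponentially many in an energy window proportional to the dimension. Bounded windows are understood for pure spherical models [11]. Our results differ from these works as follows.

- They establish a geometric form of the instability observed in [5], for the whole class of penalties in [1].
- They cover all windows from constant to linear size, with matching orders in the exponent.
- The cost in (1) is not a Gaussian field, and we use neither a Parisi formula nor a count of critical points.

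We use the leave-out idea of the cavity method, in a form close to that of El Karoui *et al.* [12] for convex regression. Lemma 2 is a variant of the Dvoretzky–Milman theorem [17] for nonconvex sets. Proposition 1 is a routine application of [13], included for comparison.

### C. Notations and Outline

The Euclidean norm is $\|\cdot\|$. A subscript $J$ restricts a vector to the entries, or a matrix to the rows, indexed by $J$. The letter $N$ denotes a standard normal variable. We use standard Gaussian inequalities [17], and the fact that Chernoff bounds remain valid for sampling without replacement [14, Thm. 4].

Section II states the results. Section III proves the lower bound, and Section IV concludes. The remaining proofs are in the appendices.

## II. Main Results

### A. Assumptions

We consider the class of functions introduced in [1].

**Property 1.** The function $f$ is concave, real analytic on a neighborhood of $[0,\infty)$, and zero only at $0$. It tends to $1$ at $+\infty$, and $f''$ is bounded below on $[0,\infty)$.

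It follows that $f'$ is positive and strictly decreasing on $[0,\infty)$. Fix $\sigma>0$ and put

$$\phi(t)=f(|t|/\sigma),\qquad L=f'(0)/\sigma,\qquad \psi(t)=t\phi'(t),\quad \psi(0)=0 .$$

Then $\phi$ is $L$-Lipschitz and $0\le\psi\le\phi<1$. The function $\psi$ is continuous and is positive away from $0$. Concavity gives

$$\phi((1+a)t)\le\phi(t)+a\psi(t)\qquad(a\ge0). \tag{2}$$

We write $F(x)=\sum_i\phi(x_i)$ for vectors of any length.

The matrix $A$ has independent standard normal entries, and $\tilde x$ is deterministic. For a fixed $K\ge2$ we assume

$$\frac1K\le\frac nm\le1-\frac1K,\qquad \|\tilde x\|_0\le n-\frac mK,\qquad \frac1m\sum_i e^{\tilde x_i^2/K^2}\le2. \tag{3}$$

The last condition holds for Rademacher amplitudes, and with high probability for Gaussian amplitudes.

Let $F^*$ be the minimum in (1), and let

$$\mathcal S(E)=\{x: Ax=b,\ F(x)\le F^*+E\}.$$

Let $\mathcal N(E,r)$ be the largest number of points of $\mathcal S(E)$ whose mutual distances exceed $r\sqrt m$. For a fixed $\rho>0$, the event that the signal is not yet a near-minimizer is

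$$\Omega=\{F^*\le F(\tilde x)-\rho m\}.$$

Constants may depend on $f,\sigma,K,\rho$.

### B. The Number of Valleys

**Theorem 1.** *There is a constant $c>0$ such that, for $1/c\le E\le cm$,*

$$\mathbb P\big(\Omega\cap\{\mathcal N(E,c)<e^{cE}\}\big)\le e^{-cE}.$$

**Theorem 2.** *For every $r>0$ there is a constant $C$ such that, for $C\le E\le m/C$,*

$$\mathbb P\big(\Omega\cap\{\mathcal N(E,r)>e^{CE}\}\big)\le e^{-E/C}.$$

The next proposition describes the convex end of the family and shows when $\Omega$ occurs. The Donoho–Tanner curve [2] is

$$\delta_1(\varepsilon)=\inf_{\lambda\ge0}\big\{\varepsilon(1+\lambda^2)+(1-\varepsilon)\mathbb E(|N|-\lambda)_+^2\big\}.$$

**Proposition 1.** *Assume (3). Suppose that $n/m\to\delta$ and that the empirical law of $\tilde x$ converges to the law of $X$, where $\varepsilon=\mathbb P(X\ne0)>0$.*

*(a) For every $r>0$ there is $\eta>0$ such that, with probability tending to one, the feasible vectors whose $\ell_1$ norm is within $\eta m$ of the minimum form a set of diameter at most $r\sqrt m$.*

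*(b) If $\delta<\delta_1(\varepsilon)$, then for every sufficiently large fixed $\sigma$ there is $\rho>0$ with $\mathbb P(\Omega)\to1$.*

Thus, beyond the $\ell_1$ threshold, take any $E\to\infty$ with $E=o(m)$. With high probability, $\log\mathcal N(E,c)$ is of order $E$ at each large finite $\sigma$, while the corresponding count for the $\ell_1$ program is one.

The inner loop of noise-free SCSA replaces $x$ by

$$x^+\in\arg\min_{y}\Big\{\sum_i f'(|x_i|/\sigma)|y_i| : Ay=b\Big\}$$

and stops when $\|x^+-x\|\le\epsilon_2\|x\|$.

**Proposition 2.** *Let $c$ be as in Theorem 1. Fix $\epsilon_2>0$ and a sufficiently small $\eta>0$. On $\Omega$, apart from an event whose probability is exponentially small in $m$, there are at least $e^{c\eta m}$ starting points from which the inner loop stops after one step. Their outputs lie in $\mathcal S(\eta m)$ and are at mutual distance at least $c\sqrt m/2$.*

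*Remark 1.* The valleys are near-minimizers. We do not prove that they are exact local minimizers or that barriers separate them. The constant $c$ comes from a compactness argument and is not explicit.

### C. The Main Idea

Suppose that there were few valleys. A small random set of coordinates of the minimizer would then look like a thresholding operator applied to the signal plus Gaussian noise. Optimality would prevent the average slope of this operator from exceeding $n/m$.

For soft thresholding, the average slope equals the fraction of nonzero outputs, and there is no conflict. For a strictly concave penalty, the average slope exceeds that fraction. The minimizer would therefore have noticeably fewer than $n$ appreciable entries. No feasible vector far from the signal is that sparse.

## III. Theoretical Analysis

### A. The Feasible Set

Put $d=m-n$. The null space of $A$ has the same law as the range of a standard Gaussian matrix $Z\in\mathbb R^{m\times d}$, whose rows we denote by $z_i$. We may therefore write the feasible vectors as $\tilde x+Z\beta$ and minimize

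$$G(\beta)=F(\tilde x+Z\beta).$$

Since $F$ is bounded below and strictly concave on each orthant, the minimizers form a finite nonempty set. Let $x^*=\tilde x+Z\beta^*$ be the lexicographically first one. The vector $x^*$ depends on $Z$ only through its range.

**Lemma 1.** *The following statements hold for large $m$.*

*(a) For every $\eta>0$ there is $t(\eta)>0$ such that, with probability at least $1-e^{-m}$, every $\beta\neq0$ satisfies*

$$\#\{i:|\tilde x_i+\langle z_i,\beta\rangle|>t(\eta)\|\beta\|\}\ge n-\eta m. \tag{4}$$

*(b) Put $t_0=t(1/(4K))$. Let $\mathcal G$ be the event that the singular values of $Z$ lie in $[\sqrt m/(4K),3\sqrt m]$ and that (4) holds with $\eta=1/(4K)$, both for $\tilde x$ and for the zero signal. There are positive constants $c_0,\tau_0,R$ such that $\mathbb P(\mathcal G)\ge1-e^{-c_0m}$ and, on $\mathcal G\cap\Omega$,*

$$G(\beta)\le F^*+c_0m\ \Longrightarrow\ \tau_0\le\|\beta\|\le R.$$

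*(c) Given $\beta^*\ne0$, the ratio $\|x^*-\tilde x\|^2/\|\beta^*\|^2$ has the $\chi^2_{n+1}$ law.*

*(d) There is $v\in[-L,L]^m$ such that $Z^Tv=0$ and $v_i=\phi'(x_i^*)$ whenever $x_i^*\ne0$. Consequently,*

$$\sum_i\big(v_i\tilde x_i-\psi(x_i^*)\big)=0. \tag{5}$$

*Proof.* (a) Put $p=\lceil\eta m\rceil$. If (4) fails with $t$ in place of $t(\eta)$, then some set $I$ of size $d+p$ satisfies $\|\tilde x_I+Z_I\beta\|\le t\sqrt m\|\beta\|$. Project onto a fixed hyperplane orthogonal to $\tilde x_I$. This gives a $(d+p-1)\times d$ standard Gaussian matrix with least singular value at most $t\sqrt m$.

By [15, Prop. A.3], the least singular value of such a matrix is at most $y$ with probability at most $(ey\sqrt{d+p-1}/p)^p$. Here this bound is at most $(et/\eta)^p$. Take a union bound over at most $2^m$ sets and choose $t$ small.

(b) The singular value estimates are standard. Take $c_0\le\min\{\rho/2,1/(4K)\}$. The lower bound on $\|\beta\|$ follows from $F(\tilde x)-G(\beta)\le3Lm\|\beta\|$. The upper bound follows from

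$$\Big(n-\frac m{4K}\Big)\phi(t_0\|\beta\|)\le G(\beta)\le\|\tilde x\|_0+c_0m\le n-\frac{3m}{4K}.$$

(c) In the polar decomposition $Z=O(Z^TZ)^{1/2}$, the two factors are independent. The vector $a=O^T(x^*-\tilde x)$ is a function of $O$. The ratio equals $\|a\|^2/\big(a^T(Z^TZ)^{-1}a\big)$, which has the $\chi^2_{m-d+1}$ law for each fixed $a\ne0$ [16, Thm. 3.2.12].

(d) The function $\phi(t)-L|t|$ is continuously differentiable, so the existence of $v$ is the usual first-order condition. Equation (5) restates $\langle v,Z\beta^*\rangle=0$. ∎

### B. Random Images of Small Sets

The next lemma shows that a Gaussian image of a set of small radius nearly fills a ball, even when the set is not convex.

**Lemma 2.** *Let $T\subset\mathbb R^d$ be nonempty and compact, with $\|\beta\|\le D$ on $T$. Let $\omega=\mathbb E\max_{\beta\in T}\langle g,\beta\rangle$ for a standard Gaussian vector $g$, and let $W\in\mathbb R^{k\times d}$ be standard Gaussian. Then*

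$$\mathbb E\max_{\beta\in T}\|W\beta\|\le\omega+D\sqrt k,\qquad \mathbb E\operatorname{dist}(w,WT)\le D\sqrt{k+1}\quad\text{if }\|w\|\le\omega.$$

*Both quantities under the expectations are $D$-Lipschitz functions of $W$.*

*Proof.* The Lipschitz claim is immediate. For unit vectors $u,u'$ and $\beta,\beta'\in T$,

$$\|u\beta^T-u'\beta'^T\|_F^2\le\|\beta-\beta'\|^2+D^2\|u-u'\|^2.$$

The first bound therefore follows from the Sudakov–Fernique inequality.

For the second, append an independent row to $W$ to obtain $W'$. Let $\hat\beta\in T$ maximize the inner product with the first row. The first entry of $W'\hat\beta$ has mean $\omega$, and its variance is at most $D^2$ by the Gaussian Poincaré inequality. Each other entry has second moment at most $D^2$, because the other rows are independent of $\hat\beta$. Hence

$$\mathbb E\operatorname{dist}(w',W'T)\le D\sqrt{k+1}$$

for $w'=(\omega,0,\dots,0)$. By rotation invariance this holds for every $w'$ of norm $\omega$. Take $w'=(w,\sqrt{\omega^2-\|w\|^2})$ and delete the last coordinate. ∎

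### C. The Thresholding Operator

For $\lambda>0$, let

$$\mathcal T_\lambda(u)\in\arg\min_y\{\lambda\phi(y)+\tfrac12(y-u)^2\}.$$

For $f(t)=1-e^{-t}$, this is the operator that [1] expresses through the Lambert $W$ function. Every selection is nondecreasing, and we take one that is odd. The minimizer is unique except at countably many $u$, and $\mathcal T_\lambda(u)$ is continuous in $(u,\lambda)$ wherever it is unique. Also, $|\mathcal T_\lambda(u)-u|\le\lambda L$.

**Lemma 3.** *Let $X$ be square integrable and independent of $N$. Let $\tau>0$, $U=X+\tau N$ and $Y=\mathcal T_\lambda(U)$. Then*

$$\mathbb E[N(Y-X)]>\tau\,\mathbb P(Y\ne0).$$

*If $\mathbb P(X\neq0)>0$, then also $\mathbb E[\tanh(X)(X-Y)]>0$.*

*Proof.* On the half-line where $\mathcal T_\lambda>0$, we have $\mathcal T_\lambda(u)-u=-\lambda\phi'(\mathcal T_\lambda(u))$. This is strictly increasing in $u$, because $\phi'$ is strictly decreasing on $(0,\infty)$. Thus the Stieltjes measure $d\mathcal T_\lambda$ dominates Lebesgue measure on $\{\mathcal T_\lambda\ne0\}$ and differs from it. If $p>0$ is the density of $U$, Gaussian integration by parts gives

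$$\mathbb E[N(Y-X)]=\tau\int p\,d\mathcal T_\lambda>\tau\,\mathbb P(Y\ne0).$$

The function $u-\mathcal T_\lambda(u)$ is odd and is positive for $u>0$. Hence $\mathbb E[X-Y\mid X]=\mathbb E[U-\mathcal T_\lambda(U)\mid X]$ has the sign of $X$, which proves the second claim. ∎

### D. Proof of Theorem 1

Suppose that the theorem fails for $c=1/\ell$, for every integer $\ell\ge1$. This gives a sequence of instances, and all limits below are taken along subsequences of it. Put

$$k=\lfloor E/2\rfloor,\qquad D=4K/\ell,\qquad \epsilon=D^{1/2},\qquad \Delta=D^{1/4},\qquad s_1=D^{1/8}.$$

Then $k\to\infty$, $k/m\to0$ and $D\to0$, with $D\ge1/k$ for large $\ell$. We may assume that $n/m\to\delta\in(0,1)$.

*Step 1: Leaving out $k$ coordinates.* Let $J$ be a uniformly random $k$-subset of $\{1,\dots,m\}$, independent of $Z$. Let $\mathcal F$ be generated by $J$ and $Z_{J^c}$. Given $\mathcal F$, the matrix $Z_J$ is standard Gaussian. Define the $\mathcal F$-measurable objects

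$$H(\beta)=\sum_{i\notin J}\phi(\tilde x_i+\langle z_i,\beta\rangle),\qquad S=\{\beta:H(\beta)\le\min H+k\},$$

$$\xi=\tilde x_J,\qquad \zeta=-\frac1m\sum_{i\notin J}\tanh(\tilde x_i)z_i .$$

Since $H\le G\le H+k$, we have $\beta^*\in S$ and $\tilde x+ZS\subset\mathcal S(E)$.

Let $\mathcal B\in\mathcal F$ be the event that

- $\tau_0\le\|\beta\|\le R$ for all $\beta\in S$;
- $S$ is covered by at most $e^{E/\ell}=e^{o(k)}$ closed balls of radius $D$ with centers $\beta_\alpha\in S$;
- $\|\xi\|\le2K\sqrt k$ and $\|\zeta\|\le3$.

We choose the centers $\mathcal F$-measurably. On $\mathcal G\cap\Omega\cap\{\mathcal N(E,1/\ell)<e^{E/\ell}\}$, all these conditions hold except possibly the bound on $\xi$. By (3), that bound fails with probability at most $2^ke^{-4k}$. Our hypothesis therefore gives $\mathbb P(\mathcal B)\ge e^{-o(k)}$.

*Step 2: Comparing a derivative with a difference quotient.* Let $Z(s)$ be $Z$ with $Z_J$ replaced by $Z_J+s\xi\zeta^T$. Put

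$$V(s)=\min_\beta F(\tilde x+Z(s)\beta),\qquad Q(s)=\frac{V(s+\Delta)-V(s)}\Delta-V'(s).$$

Any statement about $Q(s)$ below includes the existence of $V'(s)$.

Every minimizer defining $V(s)$ lies in $S$. On $\mathcal B$, the function $V$ is therefore $C_1k$-Lipschitz, where $C_1=6KLR$. It follows that $|Q|\le2C_1k$ almost everywhere, and that

$$\int_0^{s_1}Q(s)\,ds=\frac1\Delta\int_0^\Delta\big[V(s_1+a)-V(s_1)-V(a)+V(0)\big]da\ge-C_1k\Delta.$$

Since $\Delta=s_1^2$, at least a fraction $s_1/4\ge1/(4k)$ of the points $s\in[0,s_1]$ satisfy $Q(s)\ge-2C_1s_1k$. By Fubini's theorem, there is a deterministic $s\in[0,s_1]$ for which this inequality and $\mathcal B$ hold together with probability at least $e^{-o(k)}$.

Given $\mathcal F$, the variable $Q(s)$ is the same function of $Z_J+s\xi\zeta^T$ as $Q(0)$ is of $Z_J$. On $\mathcal B$, the likelihood ratio of this Gaussian shift has second moment $\exp(s^2\|\xi\|^2\|\zeta\|^2)=e^{o(k)}$. The Cauchy–Schwarz inequality now gives

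$$\mathbb P\big(\mathcal B\cap\{Q(0)\ge-2C_1s_1k\}\big)\ge e^{-o(k)}. \tag{6}$$

*Step 3: Choosing typical outcomes.* On $\mathcal B$, let $\beta_\alpha$ be the center of a ball containing $\beta^*$. Put

$$g=\frac{Z_J\beta_\alpha}{\|\beta_\alpha\|},\qquad u=\xi+Z_J\beta_\alpha,\qquad y=x_J^*,\qquad w=y-u=Z_J(\beta^*-\beta_\alpha).$$

Let $R_1=2K+2R$. We claim that, with conditional probability at least $1-e^{-k}$, every $w'$ with $\|w'\|\le\min\{\|w\|,R_1\sqrt k\}$ has a corresponding $\beta'$ such that

$$\|\beta'-\beta^*\|\le2D,\qquad H(\beta')\le H(\beta^*)+1,\qquad \|\xi+Z_J\beta'-u-w'\|\le5\epsilon\sqrt k. \tag{7}$$

To see this, apply Lemma 2 to each nonempty set

$$T_{\alpha',i}=\{\beta-\beta_{\alpha'}:\|\beta-\beta_{\alpha'}\|\le D,\ H(\beta)\le\min H+i\},\qquad i=0,\dots,k.$$

There are $e^{o(k)}$ such sets. For a set of width $\omega$, take an $\epsilon\sqrt k$-net of the ball of radius $\min\{\omega,R_1\sqrt k\}$ with at most $(3R_1/\epsilon)^k$ points. Each quantity in Lemma 2 exceeds its mean by $\epsilon\sqrt k$ with probability at most $e^{-k/(2D)}$. Since $1/D\gg\log(1/\epsilon)$, a union bound covers all sets and all net points.

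Outside the exceptional event, each image $Z_JT_{\alpha',i}$ lies in the ball of radius $\omega+2\epsilon\sqrt k$. It also comes within $3\epsilon\sqrt k$ of every point of the ball of radius $\min\{\omega,R_1\sqrt k\}$. Taking $\alpha'=\alpha$ and $i=\lceil H(\beta^*)-\min H\rceil$ proves (7).

Now choose one outcome from each event in (6) so that the following statements hold along the sequence. Here $\varphi$ ranges over a countable dense family of compactly supported continuous functions on $\mathbb R^2$, and $v$ is chosen as a function of $Z$.

1. The averages of $\varphi(\tilde x_i,x_i^*)$ over $J$ and over all indices differ by $o(1)$.
2. $\sum_{j\in J}[\varphi(\xi_j,g_j)-\mathbb E_N\varphi(\xi_j,N)]=o(k)$, and $\|g\|^2/k\to1$.
3. $\sum_{j\in J}[v_j\xi_j-\psi(y_j)]=o(k)$.
4. $\|x^*-\tilde x\|^2/(n\|\beta^*\|^2)\to1$.
5. Claim (7) holds eventually, and so does (4) for each rational $\eta>0$.

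At any fixed tolerance, each requirement fails with probability at most $e^{-c'k}$ for some $c'>0$. For items 1 and 3 this follows from sampling without replacement, using (3) and (5). For item 2 it follows from Chernoff bounds and a union bound over the centers. Item 4 follows from Lemma 1(c). The events in (6) have probability at least $e^{-o(k)}$, so a diagonal argument permits the choice. We also avoid the null events mentioned in Step 5. From now on the sequence is deterministic.

Pass to a subsequence along which $\|\beta^*\|\to\tau\in[\tau_0,R]$ and the empirical law of $(\xi_j,g_j,y_j)_{j\in J}$ converges to that of a triple $(X,N,Y)$. Tightness follows from (3) and items 1, 2 and 4. By item 2, $N$ is standard normal and independent of $X$. By item 1, the law of $(X,Y)$ is also the limit of the empirical law of all $m$ pairs $(\tilde x_i,x_i^*)$.

Item 4, inequality (4), and the bound $F(x^*)\le F(\tilde x)$ now give, respectively,

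$$\mathbb E(Y-X)^2\le\delta\tau^2,\qquad \mathbb P(Y\ne0)\ge\delta,\qquad \mathbb E\phi(X)\ge\mathbb E\phi(Y)>0. \tag{8}$$

*Step 4: Identifying the limit.* By (7) and the optimality of $\beta^*$,

$$F(y)\le F(u+w')+o(k)\qquad\text{if }\|w'\|\le\min\{\|w\|,R_1\sqrt k\}. \tag{9}$$

Eventually $\|u\|\le R_1\sqrt k$. The choice $w'=-u$ in (9) would contradict $\mathbb E\phi(Y)>0$. Hence $\|w\|<\|u\|$ eventually, and both (7) and (9) apply whenever $\|w'\|\le\|w\|$.

Put $U=X+\tau N$, and pass to a subsequence with $\|w\|^2/k\to a_*$. Fatou's lemma gives $a_*\ge\mathbb E(Y-U)^2$. This is positive, because $Y=U$ would contradict the first inequality in (8).

Since $U$ has a density, the functions

$$a(\lambda)=\mathbb E(\mathcal T_\lambda(U)-U)^2\qquad\text{and}\qquad \mathbb E\phi(\mathcal T_\lambda(U))$$

are continuous in $\lambda$. The first tends to zero as $\lambda\to0$, and the second tends to zero as $\lambda\to\infty$. Whenever $a(\lambda)<a_*$, we may take $w'=\mathcal T_\lambda(u)-u$ in (9) to obtain

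$$\mathbb E\phi(Y)\le\mathbb E\phi(\mathcal T_\lambda(U)). \tag{10}$$

This cannot hold for all $\lambda$, so there is a smallest $\lambda>0$ with $a(\lambda)=a_*$. For this $\lambda$, inequality (10) holds by continuity, and $\mathbb E(Y-U)^2\le a(\lambda)$. These two inequalities force $Y$ to attain the pointwise minimum that defines $\mathcal T_\lambda(U)$. Thus

$$Y=\mathcal T_\lambda(U)\ \text{ almost surely},\qquad \|w\|^2/k\to\mathbb E(Y-U)^2 .$$

The empirical second moments of both $w$ and $g$ converge to those of their limits, and $y-\xi=w+\|\beta_\alpha\|g$. Lemma 3 and (8) therefore give

$$\frac{\langle w,y-\xi\rangle}k\to\mathbb E(Y-X)^2-\tau\mathbb E[N(Y-X)]<\delta\tau^2-\delta\tau^2=0. \tag{11}$$

Put $\kappa=\langle\zeta,\beta^*\rangle$. Since $k/m\to0$ and $\|x^*-\tilde x\|^2=O(m)$, they also give

$$\kappa=\frac1m\sum_{i\notin J}\tanh(\tilde x_i)(\tilde x_i-x_i^*)\to\kappa_*:=\mathbb E[\tanh(X)(X-Y)]>0. \tag{12}$$

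*Step 5: The contradiction.* We first compute $V'(0)$. Almost surely, any $d$ rows of $Z$ are linearly independent, and no system $\tilde x_I+Z_I\beta=0$ with $|I|=d+1$ has a nonzero solution. The zero entries of $x^*$ therefore correspond to linearly independent rows.

Consequently there is a smooth curve $\beta(s)$ with $\beta(0)=\beta^*$ along which these entries of $x(s)=\tilde x+Z(s)\beta(s)$ remain zero. The function $F(x(s))$ is differentiable at $0$ and touches $V$ from above there. Using $Z^Tv=0$ and item 3, we obtain

$$V'(0)=\langle v,x'(0)\rangle=\kappa\langle v_J,\xi\rangle=\kappa\sum_{j\in J}\psi(y_j)+o(k). \tag{13}$$

Next we bound $V(\Delta)$. The vectors $w,y,\xi$ have norm $O(\sqrt k)$. By (11), there is a fixed $\theta\in(0,1)$ with

$$\limsup\ \langle w,(1-\theta)y-\xi\rangle/k<0 .$$

Since $\Delta\to0$ and $\kappa_*>0$, the vector

$$w'=w+\Delta\kappa\big((1-\theta)y-\xi\big)$$

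eventually satisfies $\|w'\|\le\|w\|$. Let $\beta'$ be given by (7). Then $\langle\zeta,\beta'\rangle=\kappa+O(D)$. Up to an error of norm $O(\epsilon\sqrt k)$, the vector $(\tilde x+Z(\Delta)\beta')_J$ therefore equals

$$u+w'+\Delta\kappa\xi=\big(1+(1-\theta)\Delta\kappa\big)y .$$

By (2), (7) and $\epsilon k\ge1$,

$$V(\Delta)\le V(0)+(1-\theta)\Delta\kappa\sum_{j\in J}\psi(y_j)+O(\epsilon k).$$

Since $\epsilon/\Delta\to0$, comparison with (13) yields

$$\limsup Q(0)/k\le-\theta\kappa_*\,\mathbb E\psi(Y)<0.$$

But our outcomes were chosen from the events in (6), on which $Q(0)\ge-o(k)$. This contradiction proves the theorem. ∎

## IV. Conclusion

While the signal is suboptimal by order $m$, program (1) has $e^{\Theta(E)}$ distant valleys within $E$ of its minimum. Arbitrarily mild concavity suffices, because it makes the thresholding operator steeper than soft thresholding. This is compatible with SCSA recovering the signal at a later stage. Such success cannot, however, be explained by an essentially unique near-minimizer at the intermediate stages.

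Counting the exact local minimizers among these valleys remains open. So does deciding whether the global minimizer jumps between them as $\sigma$ varies.

## Appendix A: Proof of Theorem 2

**Lemma 4.** *Given $R,r,\epsilon>0$, there is $\Lambda$ with the following property. Let $k\ge\Lambda$, and let $T\subset\mathbb R^d$ consist of at least $e^{\Lambda k}$ points of norm at most $R$, at mutual distance at least $r$. Then a standard Gaussian $W\in\mathbb R^{k\times d}$ satisfies*

$$\mathbb P\Big(\min_{\beta\in T}\|W\beta\|\le\epsilon\sqrt k\Big)\ge e^{-\epsilon k}.$$

*Proof.* Fix $a\in(0,1/4)$. Below, $C$ depends only on $R$ and $r$. Let $M(\varrho)$ be the largest number of points of $T$ in a closed ball of radius $\varrho$. We have $M(R)=|T|$, and $M(\varrho)=1$ for $\varrho<r/2$. By pigeonholing along a geometric sequence of radii, some $\varrho\in[r/2,R]$ satisfies

$$M(\varrho)\ge e^{\Lambda k/I}M\big(\varrho\sqrt{1-a^2}\big),$$

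where $I$ depends only on $a,R,r$.

Take a ball of radius $\varrho$ containing $M(\varrho)$ points. Its center $p$ has norm at most $2R$. Write $p=\|p\|\hat p$ with $\hat p$ a unit vector. For any unit vector $q$, each of the two caps $\{\pm\langle\beta-p,q\rangle\ge a\varrho\}$ of this ball fits in a ball of radius $\varrho\sqrt{1-a^2}$.

Discard the concentric ball of that smaller radius and the two caps in direction $\hat p$. Then select points $\beta_l$ greedily, discarding after each selection the two caps in direction $\beta_l-p$. This yields $P\ge(e^{\Lambda k/I}-3)/2$ points. Let $q_l$ be the normalized projection of $\beta_l-p$ onto $\hat p^\perp$. Then

$$|\langle q_l,q_{l'}\rangle|\le2a\quad(l\ne l'),\qquad \beta_l=p+(1+O(a))\varrho q_l+O(aR)\hat p .$$

Condition on a value of $W\hat p$ of norm at most $2\sqrt k$. Such values have total probability at least $3/4$. The vectors $Wq_l$ remain standard Gaussian. The events

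$$\mathcal A_l=\{\|\varrho Wq_l+Wp\|\le a\sqrt k\}$$

have a common conditional probability $\pi\ge e^{-C'k}$, where $C'$ depends only on $a,R,r$. On $\mathcal A_l$ we have $\|Wq_l\|\le C\sqrt k$ and $\|W\beta_l\|\le Ca\sqrt k$.

Consider two standard Gaussian vectors in $\mathbb R^k$ with correlation at most $2a$ in absolute value. At arguments of norm $O(\sqrt k)$, their joint density is at most $e^{O(ak)}$ times the product density. Hence $\mathbb P(\mathcal A_l\cap\mathcal A_{l'})\le e^{Cak}\pi^2$ for $l\neq l'$. The second moment inequality gives

$$\mathbb P\Big(\bigcup_l\mathcal A_l\Big)\ge\Big(e^{Cak}+\frac1{P\pi}\Big)^{-1}.$$

Choose $a$ small and then $\Lambda$ large. ∎

To prove Theorem 2, put $\gamma=\phi(t_0\tau_0)/(8K)$ and $k=\lceil3E/\gamma\rceil$. Taking the constant in the theorem large ensures that $k$ is large and $k\le c_0m$.

Append $k$ zeros to $\tilde x$, and append $k$ independent Gaussian rows $W$ to $Z$. Let $\beta^+$ be the lexicographically first minimizer of

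$$G^+(\beta)=G(\beta)+F(W\beta).$$

We have $G(\beta^+)\le F^*+k$, so $\|\beta^+\|\ge\tau_0$ on $\mathcal G\cap\Omega$. By (3) and (4), at least $m/(2K)$ of the original rows with zero signal entry then have cost at least $\phi(t_0\tau_0)$ at $\beta^+$. The average cost over all rows with zero signal entry, old and new, is thus at least $2\gamma$.

These rows are exchangeable, and $\beta^+$ is unchanged when they are permuted. The new rows are therefore a uniform sample of them. Since $\min G^+\ge F^*+F(W\beta^+)$, Hoeffding's inequality gives

$$\mathbb P\big(\mathcal G\cap\Omega\cap\{\min G^+<F^*+\gamma k\}\big)\le e^{-2\gamma^2k}. \tag{14}$$

Take $\Lambda$ from Lemma 4 with separation $r/3$ and $\epsilon=\min\{\gamma/(3L),\gamma^2\}$. Fix $Z$ in the event

$$\mathcal H=\mathcal G\cap\Omega\cap\{\mathcal N(E,r)\ge e^{\Lambda k}\}.$$

With probability at least $e^{-\gamma^2k}$ over $W$, Lemma 4 gives

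$$\min G^+\le F^*+E+L\epsilon k<F^*+\gamma k .$$

Comparison with (14) shows that $\mathbb P(\mathcal H)\le e^{-\gamma^2k}$. Adding $\mathbb P(\mathcal G^c)$ completes the proof. ∎

## Appendix B: Proof of Proposition 1

By (4), with probability tending to one, every $\beta$ with $\|\tilde x+Z\beta\|_1\le\|\tilde x\|_1+m$ has norm at most a constant $R'$. For a compact set $I\subset[0,R']$, put

$$P_I=\min_{\|\beta\|\in I}\|\tilde x+Z\beta\|_1,\qquad P_I'=\min_{\tau\in I}\max_{\|v\|_\infty\le1}\big\{\langle v,\tilde x+\tau g\rangle-\tau\|g'\|\|v\|\big\},$$

where $g\in\mathbb R^m$ and $g'\in\mathbb R^d$ are independent standard Gaussian vectors. The Gaussian min-max theorem [13] gives $\mathbb P(P_I<a)\le2\mathbb P(P_I'\le a)$ for every $a$. In the convex case $I=[0,R']$, it also gives $\mathbb P(P_I>a)\le2\mathbb P(P_I'\ge a)$.

The inner maximum, divided by $m$, is Lipschitz in $\tau\|g'\|/\sqrt m$ and, for the Wasserstein distance, in the empirical law of $\tilde x+\tau g$. It therefore converges in probability, uniformly on $[0,R']$, to the convex function

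$$h(\tau)=\max_{|\Theta|\le1}\Big\{\mathbb E[\Theta(X+\tau N)]-\tau\sqrt{(1-\delta)\mathbb E\Theta^2}\Big\}.$$

Here $N$ is independent of $X$, and $\Theta$ ranges over functions of $(X,N)$.

(a) We first show that $h$ has a unique minimizer $\tau_*$ on $[0,R']$. Otherwise $h$ is constant on an interval, and a maximizer $\Theta$ at an interior point is a maximizer throughout that interval.

For $\tau>0$ we have $h(\tau)>0$, because $\mathbb E(X+\tau N)^2>(1-\delta)\tau^2$. The first-order condition then shows that $\Theta$ is a positive multiple of $X+\tau N$, clipped to $[-1,1]$. The sign of $X+\tau N$ would thus be the same for all $\tau$ in the interval. This is impossible when $\mathbb P(X\ne0)>0$.

The min-max inequalities now show that, for small $\eta$, all $\eta m$-near-minimizers have $\|\beta\|$ as close to $\tau_*$ as desired. They form a convex set, so the parallelogram law makes its diameter as small as desired. Finally, $\|Z\|\le3\sqrt m$.

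(b) Suppose that $h(\tau)\ge h(0)=\mathbb E|X|$ for all small $\tau>0$. The maximizers then satisfy

$$\mathbb E[\Theta_\tau N]\ge\sqrt{(1-\delta)\mathbb E\Theta_\tau^2},\qquad \mathbb E[\Theta_\tau X]\to\mathbb E|X|\quad(\tau\to0).$$

A weak $L^2$ limit point $\Theta$ satisfies the same inequality and equals $\operatorname{sign}X$ on $\{X\ne0\}$. With $\lambda=\mathbb E[\Theta N]/\mathbb E\Theta^2$, we obtain

$$\delta_1(\varepsilon)\le\mathbb E(N-\lambda\Theta)^2\le\delta,$$

contrary to the hypothesis.

Hence, for some $\gamma>0$ and with probability tending to one, the minimum $\ell_1$ norm is at most $\|\tilde x\|_1-\gamma m$. Property 1 gives $f'(0)t-C_ft^2\le f(t)\le f'(0)t$ for $t\ge0$. Therefore

$$F(\tilde x)-F^*\ge\frac{f'(0)\gamma m}\sigma-\frac{C_f\|\tilde x\|^2}{\sigma^2}.$$

Since $\|\tilde x\|^2\le K^2m$, this is at least a positive multiple of $m$ for every large fixed $\sigma$. ∎

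## Appendix C: Proof of Proposition 2

Work on $\mathcal G\cap\Omega$, and let $x\in\mathcal S(\eta m)$ with $\eta\le c_0$. The gap between $\phi$ and its tangent majorant is

$$\Gamma(t,t')=\phi(t)+\sigma^{-1}f'(|t|/\sigma)(|t'|-|t|)-\phi(t')\ge0.$$

The majorant is convex in $t'$, and its sum over the coordinates is no larger at $x^+$ than at $x$. Hence every $y$ on the segment from $x$ to $x^+$ satisfies

$$F(y)+\sum_i\Gamma(x_i,y_i)\le F(x)\le F^*+\eta m.$$

In particular, $x^+\in\mathcal S(\eta m)$ and $\sum_i\Gamma(x_i,y_i)\le\eta m$.

By Lemma 1(b), there is a constant $M$ such that at most $n/4$ entries of $x$ exceed $M$ in magnitude. The gap $\Gamma(t,t')$ vanishes only when $|t|=|t'|$, and it tends to infinity with $|t'|$, uniformly for $|t|\le M$. For each $a>0$ there is therefore $\gamma(a)>0$ such that

$$\int_0^1\Gamma(t,t+sq)\,ds\ge\gamma(a)\qquad\text{if }|t|\le M,\ |q|\ge a.$$

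If $\eta\le\gamma(a)/(4K)$, it follows that at most $n/2$ entries of $x^+-x$ have magnitude at least $a$. Inequality (4) for the zero signal then gives

$$\|x^+-x\|\le3a\sqrt m/t_0 .$$

Inequality (4) for $\tilde x$ gives $\|x\|\ge t_0\tau_0\sqrt{n/2}$. For small $a$ we thus have $\|x^+-x\|\le\min\{\epsilon_2\|x\|,c\sqrt m/4\}$. Apply this to the points supplied by Theorem 1 with $E=\eta m$. ∎

## References

[1] M. Malek-Mohammadi, A. Koochakzadeh, M. Babaie-Zadeh, M. Jansson, and C. R. Rojas, "Successive concave sparsity approximation for compressed sensing," arXiv:1505.06841.

[2] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, "Living on the edge: Phase transitions in convex programs with random data," *Inf. Inference*, 2014.

[3] P.-L. Loh and M. J. Wainwright, "Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima," arXiv:1305.2436.

[4] M. Vilucchio, Y. Dandi, M. Pirio Rossignol, C. Gerbelot, and F. Krzakala, "Asymptotics of non-convex generalized linear models in high-dimensions: A proof of the replica formula," arXiv:2502.20003.

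[5] A. Sakata and T. Obuchi, "Perfect reconstruction of sparse signals with piecewise continuous nonconvex penalties and nonconvexity control," arXiv:1902.07436.

[6] A. Bereyhi, R. Müller, and H. Schulz-Baldes, "Replica symmetry breaking in compressive sensing," arXiv:1704.08013.

[7] S. Franz and G. Parisi, "The simplest model of jamming," *J. Phys. A*, 2016.

[8] S. Chatterjee, "Disorder chaos and multiple valleys in spin glasses," arXiv:0907.3381.

[9] J. Ding, R. Eldan, and A. Zhai, "On multiple peaks and moderate deviations for the supremum of a Gaussian field," *Ann. Probab.*, 2015.

[10] W.-K. Chen, M. Handschy, and G. Lerman, "On the energy landscape of the mixed even $p$-spin model," arXiv:1609.04368.

[11] E. Subag and O. Zeitouni, "The extremal process of critical points of the pure $p$-spin spherical spin glass model," *Probab. Theory Relat. Fields*, 2017.

[12] N. El Karoui, D. Bean, P. J. Bickel, C. Lim, and B. Yu, "On robust regression with high-dimensional predictors," *Proc. Natl. Acad. Sci. USA*, 2013.

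[13] C. Thrampoulidis, S. Oymak, and B. Hassibi, "Regularized linear regression: A precise analysis of the estimation error," in *Proc. COLT*, 2015.

[14] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 1963.

[15] N. Halko, P.-G. Martinsson, and J. A. Tropp, "Finding structure with randomness," *SIAM Rev.*, 2011.

[16] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[17] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.
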